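# Minimax test of constant noise variance for an ergodic diffusion plus noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the variance of the observation noise of a scalar ergodic diffusion depends on the latent state. For long-term high-frequency observation and alternatives of Hölder smoothness $s$, we find the minimax separation rate for every $s>0$, including its logarithmic factors. The rate has four regimes and equals the classical rate for an observed state only in the last one. The main lower bound comes from the dissipation of entropy in a nonlinear filter.

## 1. Introduction

Let $X$ be a scalar ergodic diffusion,
$$dX_t=b(X_t)\,dt+a(X_t)\,dw_t,$$
with unknown coefficients. The data are
$$Y_i=X_{ih_n}+\Lambda(X_{ih_n})^{1/2}\varepsilon_i,\qquad i=0,\dots,n,$$
where $h_n\to0$ and $nh_n\to\infty$. The $\varepsilon_i$ are i.i.d., independent of $X$, and have mean zero and variance one. Their law is unknown.

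The quasi-likelihood analysis of Nakakita and Uchida (2018a) assumes that $\Lambda$ is constant. They estimate it from squared differences of the data and insert the estimate into quasi-likelihoods built on local means. The assumption matters. When each local mean uses $h_n^{-1/2}$ observations, their quasi-likelihood for the diffusion coefficient involves only $a^2+3\Lambda$. State dependence of the noise would then be read as state dependence of $a$.

We ask how small a departure of $\Lambda$ from a constant can be detected. Let $\Lambda$ have Hölder smoothness $s$, measure the departure in $L^2[0,1]$, and let $h_n\asymp n^{-\gamma}$. We show that the minimax separation rate is $\delta_n^s$, where
$$
\delta_n=\begin{cases}
(h_n/\log n)^{1/2}, & 0<s<\frac1{2\gamma} & \text{(I)},\\[2pt]
(h_n/n)^{1/(4s+2)}, & \frac1{2\gamma}\le s<\frac1\gamma+\frac12 & \text{(II)},\\[2pt]
h_n^{1/4}/\sqrt{\log n}, & \frac1\gamma+\frac12\le s<\frac2\gamma-\frac14 & \text{(III)},\\[2pt]
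n^{-2/(4s+1)}, & s\ge\frac2\gamma-\frac14 & \text{(IV)}.
\end{cases}\tag{1}
$$

The number $\delta_n$ is the spatial scale of the hardest alternatives. Local means locate the state to within $h_n^{1/4}$. In (IV) this is enough to attain the classical rate of nonparametric testing (Ingster and Suslina, 2003). In (III) the error of the local means sets the rate.

In (II) the hardest alternatives vary on a scale that local means cannot resolve. They remain detectable because the path stays in a region of high or low variance for many consecutive observations. In (I) this effect is cut off by the size $h_n^{1/2}$ of one step of the path.

For example, the rate for Lipschitz alternatives is $(h_n/n)^{1/6}$, whereas the classical rate is $n^{-2/5}$. We also show that the rate in (I) improves to $n^{-1/4}$ if the fourth moment of $\varepsilon_0$ is known.

Parametric inference for diffusions plus noise was developed by Gloter and Jacod (2001) and Favetto (2014), and Nakakita and Uchida (2018b) test whether noise is present. Jacod et al. (2009) let the noise variance depend on the latent process when estimating integrated volatility. Chen and Mykland (2017) test stationarity of the noise. We know of no earlier separation rate for dependence on the latent state.

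The closest work is Kotekal and Kundu (2023), who find minimax rates for testing a deterministic variance profile in fixed-design regression. If $t\mapsto\Lambda(X_t)$ is viewed as such a profile, their rates correspond for $s\le1$ to the powers in (I) and (II). The rate $n^{-1/4}$ for a known noise law appears there too, as does the use of a scale mixture to hide heteroskedasticity. Their lower bounds do not apply here, because they choose the profile freely in time. In our model one function $\Lambda$ is revisited many times, and the data carry information about its argument.

Our tests are analyses of variance of products of differences, in the tradition of Dette and Munk (1998). The logarithmic gains resemble those in testing under Gaussian convolution (Butucea, 2007). The lower bound in (II) and (III) splits the observation into a position channel and a variance channel. It then combines the balance between entropy and Fisher information of a filter (Mayer-Wolf and Zakai, 1984) with a Stein-type inequality of the kind studied by Ley and Swan (2013).

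We treat only dimension one and known $s$, and we do not determine sharp constants. The upper bounds hold for a general class of diffusions. The lower bounds are proved for an Ornstein–Uhlenbeck process with known coefficients, which belongs to that class.

## 2. Notation and assumption

- We write $h=h_n$, $T=nh$, $I=[0,1]$ and $I'=[-1,2]$. The letter $\mathsf I$ stands for either interval.
- $|\cdot|$ is the Euclidean norm, $\#B$ is the size of a set $B$, and $\mathsf N$ is a standard normal variable. KL and TV denote Kullback–Leibler divergence and total variation distance.
- Fix $s>0$ and $L\ge2$, and put $k=\lceil s\rceil-1$. The class $\mathcal H$ consists of the functions $\Lambda:\mathbb R\to[0,\infty)$ with $\|\Lambda^{(j)}\|_\infty\le L$ for $0\le j\le k$ and $|\Lambda^{(k)}(x)-\Lambda^{(k)}(y)|\le L|x-y|^{s-k}$.
- $r_{\mathsf I}(\Lambda)=\inf_{y\in\mathbb R}\|\Lambda-y\|_{L^2(\mathsf I)}$.
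- Positive constants $c,C$ do not depend on $n$, $\Lambda$, the noise law, or the constants $K,K_0,\kappa$ below. Asymptotic statements are uniform over the functions $\Lambda$ and the noise laws under consideration.

**[A1]** The functions $a$ and $b$ are Lipschitz, $0<\inf a\le\sup a<\infty$, and $xb(x)\le-c|x|$ for large $|x|$. The initial value has the invariant law $\nu$.

**Remark 1.** We use the following standard consequences of [A1]. The density of $\nu$, also written $\nu$, is proportional to $a(x)^{-2}\exp(2\int_0^xb/a^2)$. It is positive and locally Lipschitz and has exponentially decaying tails. The semigroup $P_t$ is self-adjoint on $L^2(\nu)$, with Dirichlet form $\mathcal E(f)=\frac12\nu(a^2f'^2)$. Muckenhoupt's criterion gives the Poincaré inequality $\operatorname{Var}_\nu f\le C\mathcal E(f)$ (Bakry et al., 2014, Section 4.5). For bounded $t$ and every $j\ge1$,
$$E\big[|X_t-x|^j\mid X_0=x\big]\le C_j\,t^{j/2}(1+|x|)^j.\tag{2}$$

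**[A2]** The law of $\varepsilon_0$ is symmetric with variance one, and $E|\varepsilon_0|^j\le M_j$ for all $j$. The numbers $M_j\ge2^jE|\mathsf N|^j$ are fixed.

**[A3]** $h_n\asymp n^{-\gamma}$ for some $\gamma\in(1/2,1)$.

**Remark 2.** The polynomial sampling schemes allowed by Nakakita and Uchida (2018a) have $\gamma\in(2/3,1)$, so [A3] covers all of them.

The risk of a test $\phi$ at separation $\rho$ is
$$R_n(\phi,\rho)=\sup_{\Lambda\in\mathcal H\text{ constant}}P(\phi=1)+\sup_{\Lambda\in\mathcal H,\ r_I(\Lambda)\ge\rho}P(\phi=0).$$
Both suprema also run over the noise laws satisfying [A2].

## 3. Minimax analysis

Put $N=\lfloor n/8\rfloor$, $t_i=7ih$ and $p=\lceil h^{-1/2}\rceil$. For $0\le i<N$ define
$$Z_i=(Y_{7i}-Y_{7i+1})(Y_{7i}-Y_{7i+2}),\qquad Z_i'=(Y_{7i+3}-Y_{7i+4})(Y_{7i+3}-Y_{7i+5}),$$
and the local means
$$\bar Y_i=\frac1p\sum_{l=0}^{p-1}Y_{7(i+l)+6}.$$

Given a partition of $\{0,\dots,N-1\}$ into at most $J$ cells, let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on each cell and sum to zero. Our statistic is
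$$Q=\Big|\Pi\,\frac{Z+Z'}2\Big|^2-\sum_i\Pi_{ii}\Big(\frac{Z_i-Z_i'}2\Big)^2.$$

Put $\delta_{1,n}=(h/n)^{1/(4s+2)}$ and $\delta_{2,n}=n^{-2/(4s+1)}$. We use two partitions.

- *By time, in (I) and (II).* The cells are consecutive blocks of $m=\lceil\delta_{1,n}^2/h\rceil$ indices, and the last block absorbs the remainder. Here $J=\lfloor N/m\rfloor$.
- *By state, in (III) and (IV).* Put $\xi_i=\delta_{2,n}\lfloor\bar Y_i/\delta_{2,n}\rfloor$. Each value $y\in I'$ gives a cell $\{i:\xi_i=y\}$, and the remaining indices form one more cell. Here $J=3/\delta_{2,n}+2$.

In (I) we have $m=1$ and $J=N$ for large $n$. In the other regimes,
$$\sqrt J\asymp n\delta_{1,n}^{2s}\ \text{ in (II)},\qquad \sqrt J\asymp n\delta_{2,n}^{2s}\ \text{ in (III) and (IV)}.\tag{3}$$
The test is $\phi_n=1\{Q>K_0\sqrt J\}$.

**Theorem 1.** *Assume [A1]–[A3], define $\delta_n$ by (1), and let $\eta\in(0,1)$.*

1. *There are constants $K_0$ and $K$ such that*
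$$\limsup_{n\to\infty}R_n(\phi_n,K\delta_n^s)\le\eta.$$
*The threshold $K_0$ depends only on $\eta$, $L$ and $M_4$.*
2. *If $a=1$ and $b(x)=-x/2$, there is $\kappa>0$ such that*
$$\liminf_{n\to\infty}\inf_\phi R_n(\phi,\kappa\delta_n^s)\ge1-\eta.$$

**Theorem 2.** *Assume in addition that $E\varepsilon_0^4$ is known. Then the risk bound in part 1 holds for a suitable test with $\delta_n^s\wedge n^{-1/4}$ in place of $\delta_n^s$. Part 2 holds with this rate even if the noise is known to be standard normal.*

### 3.1. Evaluation for the test statistic

**Lemma 1.** *Let $\Psi_i$ be a fixed square-integrable function of the path of $X$ on $[t_i,t_{i+q}]$ and of $\varepsilon_{7i},\dots,\varepsilon_{7(i+q)-1}$, where $1\le q\le1/h$. Put $\bar\Psi=N^{-1}\sum_{i<N}\Psi_i$.*

*(a) $\operatorname{Var}\bar\Psi\le C\operatorname{Var}(\Psi_0)/T$.*

*(b) If $\Psi_0=0$ whenever $X_0\notin I'$, then $\operatorname{Var}\bar\Psi\le C\{qE\Psi_0^2/N+(E|\Psi_0|)^2/T\}$.*

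*Proof.* Let $g(x)=E[\Psi_0\mid X_0=x]$. The variables $\Psi_i-g(X_{t_i})$ are uncorrelated at lags of at least $q$. Their average therefore has variance at most $2q\operatorname{Var}(\Psi_0)/N$.

By self-adjointness, $\Gamma(t)=\operatorname{Cov}(g(X_0),g(X_t))$ is nonnegative and nonincreasing. The average of the $g(X_{t_i})$ thus has variance at most $\Gamma(0)/N+CT^{-1}\int_0^\infty\Gamma$. The Poincaré inequality gives $\int_0^\infty\Gamma\le C\Gamma(0)$, which proves (a).

For (b), let $f=\int_0^\infty P_t(g-\nu g)\,dt$. Then $\nu f=0$ and $\int_0^\infty\Gamma=\nu(gf)=\mathcal E(f)$. The Sobolev and Poincaré inequalities give $\sup_{I'}|f|\le C\mathcal E(f)^{1/2}$. Since $g$ vanishes off $I'$, we get $\mathcal E(f)\le C\nu(|g|)^2\le C(E|\Psi_0|)^2$. ∎

**Lemma 2.** *Let $\Lambda$ be measurable with values in $[0,L]$, and suppose that $r=r_{\mathsf I}(\Lambda)$ satisfies $nr^2\to\infty$. Put*
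$$y_0=\nu(\Lambda1_{\mathsf I})/\nu(\mathsf I),\qquad g_i^0=(\Lambda(X_{t_i})-y_0)1_{\mathsf I}(X_{t_i}).$$
*Then $\|\Lambda-y_0\|_{L^2(\mathsf I)}\le Cr$ and $\sum_ig_i^0=o_P(Nr)$. For some $c_1>0$, with probability tending to one,*
$$\#\{i:X_{t_i}\in\mathsf I\}\ge c_1N,\qquad |g^0|^2\ge2c_1Nr^2,\qquad \min_y\sum_i(\Lambda(X_{t_i})-y)^2\ge c_1Nr^2.$$

*Proof.* The density $\nu$ is bounded above and below on $\mathsf I$. This gives the first claim and $E(g_0^0)^2\asymp r^2$. Also $Eg_0^0=0$.

By Lemma 1(b), the averages of $1_{\mathsf I}(X_{t_i})$, $g_i^0$ and $(g_i^0)^2$ have variances $O(1/T)$, $O(r^2/T)$ and $O(r^2/N+r^4/T)=o(r^4)$, respectively. Chebyshev's inequality gives all the remaining claims except the last. The minimum in the last claim is at least $|g^0|^2-(\sum_ig_i^0)^2/\#\{i:X_{t_i}\in\mathsf I\}$. ∎

**Lemma 3.** *Let $\lambda^{(k)}$ be Hölder of order $s-k$ with a constant at most $C$. For $0<\ell\le1$ put*
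$$\lambda^*(x)=\ell^s+\sum_{j=0}^k\ell^j|\lambda^{(j)}(x)|.$$
*Then*
$$\int_{\mathsf I}\lambda^{*2}+\ell\sup_{\mathsf I}\lambda^{*2}\le C\Big(\int_{\mathsf I}\lambda^2+\ell^{2s}\Big),\tag{4}$$
$$|\lambda(x+z)-\lambda(x)|\le C\lambda^*(x)\big\{(|z|/\ell)^{s\wedge1}+(|z|/\ell)^s\big\}.\tag{5}$$
*If $s>1$, then also*
$$|\lambda(x+z)|+\ell|\lambda'(x+z)|\le C\lambda^*(x)(1+|z|/\ell)^s.\tag{6}$$

*Proof.* Taylor's formula gives (5) and (6). Let $x$ lie in an interval $U\subset\mathsf I$ of length $\ell$. On $U$, the function $\lambda$ is within $C\ell^s$ of its Taylor polynomial at $x$. Equivalence of norms on polynomials of degree $k$ gives
$$\lambda^*(x)^2\le C\Big(\ell^{-1}\int_U\lambda^2+\ell^{2s}\Big).$$
Covering $\mathsf I$ by such intervals with bounded overlap proves (4). ∎

Let $\mathcal G$ be generated by $X$ and the variables $\varepsilon_{7i+6}$. Both partitions are $\mathcal G$-measurable. Given $\mathcal G$, all the $Z_i$ and $Z_i'$ are independent, with means
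$$\mu_i=\Lambda(X_{t_i})+e_i,\qquad \mu_i'=\Lambda(X_{t_i+3h})+e_i'.$$
Each of $e_i,e_i'$ is a product of two increments of $X$ over at most two steps, so its second moment is $O(h^2)$. Put $\sigma=(\mu+\mu')/2$ and $d=(\mu-\mu')/2$. Then
$$S:=E[Q\mid\mathcal G]=|\Pi\sigma|^2-\sum_i\Pi_{ii}d_i^2.\tag{7}$$

Let $E_n$ be the event that every increment of $X$ over at most six sampling steps is bounded by $\sqrt h\log n$. Since $a$ is bounded and $b(X_0)$ has all moments, $P(E_n)\to1$.

**Lemma 4.** *For $K_0\ge1$, the error of the first kind of $\phi_n$ is at most $C/K_0+o(1)$. For every $\Lambda\in\mathcal H$,*
$$P(\phi_n=0)\le C/K_0+P(S<2K_0\sqrt J)+o(1).$$
*Here $C$ depends only on $L$ and $M_4$.*

*Proof.* With $\zeta=Z-\mu$ and $\zeta'=Z'-\mu'$,
$$Q-S=\langle\Pi\sigma,\zeta+\zeta'\rangle-\sum_i\Pi_{ii}d_i(\zeta_i-\zeta_i')+\frac14\sum_{i\ne j}\Pi_{ij}(\zeta_i+\zeta_i')(\zeta_j+\zeta_j')+\sum_i\Pi_{ii}\zeta_i\zeta_i'.$$
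On $E_n$, the $d_i$ and the conditional variances of $\zeta_i,\zeta_i'$ are bounded in terms of $L$ and $M_4$. Since $\sum_{i,j}\Pi_{ij}^2=\operatorname{tr}\Pi\le J$,
$$\operatorname{Var}(Q\mid\mathcal G)\le C(J+|\Pi\sigma|^2)\le C(J+|S|)\quad\text{on }E_n.$$
If $\Lambda$ is constant, then $|S|\le CNh^2\log^4n\to0$ on $E_n$. Chebyshev's inequality proves both claims. ∎

### 3.2. Evaluation for the signal

If $B$ is a union of cells, let $\Pi_B$ be the projection onto the vectors in the range of $\Pi$ that vanish off $B$. For every $y$, and every vector $g$ that is constant on cells and vanishes off $B$,
$$|\Pi\sigma|\ge|\Pi_B((\sigma-y)1_B)|,\qquad \Pi_Bg=g-\frac{\sum_ig_i}{\#B}1_B.\tag{8}$$

We begin with the case in which the cells resolve the alternative.

**Proposition 1.** *Let $\delta\to0$ with $n\delta^{2s}\to\infty$. Let $\xi_i$ be random labels such that $B=\{i:\xi_i\in\mathsf I\}$ is a union of cells, on each of which $\xi_i$ is constant. Suppose that $R_i=|\xi_i-X_{t_i}|+|X_{t_i+3h}-X_{t_i}|$ satisfies*
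$$E[R_i^j\mid X_{t_i}=x]\le C_j\delta^j(1+|x|)^j,\qquad j\ge1.\tag{9}$$
*If $\Lambda\in\mathcal H$ and $r=r_{\mathsf I}(\Lambda)\ge K\delta^s$ with $K\ge2L$, then, uniformly in $K$,*
$$P(|\Pi\sigma|^2<cNr^2)\le CK^{-c}+o(1).$$

*Proof.* Take $y_0$ and $g^0$ from Lemma 2. Put
$$\lambda=\Lambda-y_0,\qquad \ell=(r/2L)^{1/s}\in[\delta,1],\qquad \omega=(\delta/\ell)^{(2s)\wedge1}\le CK^{-c}.$$
By (4), $\int_{\mathsf I}\lambda^{*2}\le Cr^2$ and $\sup_{\mathsf I}\lambda^{*2}\le Cr^2/\ell$.

Write $x=X_{t_i}$ and let $x^\circ$ be the nearest point of $\mathsf I$. If $i\in B$, then $|x-x^\circ|\le R_i$. Applying (5) at $x^\circ$ gives
$$1_B(i)\max_{l=0,3}|\Lambda(X_{t_i+lh})-\Lambda(\xi_i)|\le C\lambda^*(x^\circ)\big\{(R_i/\ell)^{s\wedge1}+(R_i/\ell)^s\big\}\frac{1+R_i/\delta}{1+|x-x^\circ|/\delta}.$$
By (9) and the decay of $\nu$, the second moment of this quantity is at most
$$C\omega\int_{\mathbb R}\frac{\lambda^*(x^\circ)^2}{(1+|x-x^\circ|/\delta)^2}\,dx\le C\omega(r^2+\delta r^2/\ell)\le C\omega r^2.$$

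The event $1_B(i)\ne1_{\mathsf I}(X_{t_i})$ forces $R_i\ge\operatorname{dist}(X_{t_i},\partial\mathsf I)$, so it has probability at most $C\delta$. In particular, $\#B\ge cN$ with probability tending to one.

Let $g_i=\lambda(\xi_i)1_B(i)$. Both $g_i^2$ and $(g_i^0)^2$ are at most $Cr^2/\ell$, and $h^2=o(r^2)$. The preceding bounds therefore give
$$E|g-g^0|^2+E|(\sigma-y_0)1_B-g|^2\le CNr^2(\omega+o(1)).$$
When $\#B\ge cN$, (8) yields
$$|\Pi\sigma|\ge|g^0|-CN^{-1/2}\Big|\sum_ig_i^0\Big|-C|g-g^0|-|(\sigma-y_0)1_B-g|.$$
Lemma 2 and Markov's inequality finish the proof. ∎

For the partition by time in (II), take $\xi_i=X_{t_j}$, where $j$ is the first index after the block containing $i$. Then (2) gives (9) with $\delta=\delta_{1,n}$. For the partition by state, (2) and the Marcinkiewicz–Zygmund inequality give (9) with $\delta=\delta_{2,n}\vee h^{1/4}$.

The next two propositions reach scales that are smaller than $h^{1/4}$ and $h^{1/2}$ by a factor $\sqrt{\log n}$. At these scales the signal is damped, but only by a small power of $n$.

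**Proposition 2.** *In (III), if $K$ is large enough and $\Lambda\in\mathcal H$ satisfies $r_I(\Lambda)\ge K\delta_n^s$, then $|\Pi\sigma|^2/\sqrt J\to\infty$ in probability.*

*Proof.* Here $s>1$. Put $\ell=h^{1/4}$ and $\theta=\ell^s\log n$. Choose $\epsilon>0$ such that
$$\delta_{2,n}/\ell+\ell^{1/3}+T^{-1/2}+h/\theta=O(n^{-\epsilon}).$$
This is possible because $s<2/\gamma-1/4$, $\theta\ge n^{-1/2}$ and $1/2<\gamma<1$. By (3),
$$\sqrt J\le CN\theta^2n^{-2\epsilon}.\tag{10}$$
If $r_{I'}(\Lambda)\ge\theta$, the claim follows from Proposition 1 on $I'$, with $\delta=\ell$ and $\log n$ in place of $K$. We may therefore assume $r_{I'}(\Lambda)<\theta$.

*Step 1: Gaussian approximation of the labels.* Condition on $X_{t_i}=x\in I'$ and freeze $a$ and $\Lambda^{1/2}$ at $x$. The function $\Lambda^{1/2}$ is Hölder of order $1/2$, so
$$\bar Y_i=x+\frac{a(x)}p\sum_{l<p}(w_{t_{i+l}+6h}-w_{t_i})+\frac{\Lambda(x)^{1/2}}p\sum_{l<p}\varepsilon_{7(i+l)+6}+O_{L^2}(\ell^{3/2}).$$

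A standardised sum of $p$ i.i.d. variables with bounded third moment is within $Cp^{-1/2}$ of $\mathsf N$ in the $L^1$-Wasserstein distance (Chen et al., 2011, Chapter 4). Interpolating with fourth moments gives a coupling with $L^2$-error at most $C\ell^{1/3}$. It can be chosen independently of $w$.

The two random terms in the display have total variance $\ell^2v(x)$, where $v=v_1a^2+v_2\Lambda$ with numbers $v_1,v_2\asymp1$. The function $v$ is uniformly Lipschitz and bounded above and below. Put
$$\Phi(x)=\int_0^xv^{-1/2},\qquad \xi^x=\Phi^{-1}(\Phi(x)+\ell\mathsf N)=x+\ell v(x)^{1/2}\mathsf N+O(\ell^2\mathsf N^2).$$
We obtain a coupling with
$$\|\xi_i-\xi^x\|_{L^2}\le C\ell n^{-\epsilon}.\tag{11}$$
In the variable $\Phi$, the operator $\mathcal Kf(x)=Ef(\xi^x)$ is convolution with the $N(0,\ell^2)$ law. In particular it is self-adjoint on $L^2(d\Phi)$.

*Step 2: A test function.* Fix a smooth $\chi$ that equals one on $I$ and is supported in $[-1/2,3/2]$. Choose $y_0$ so that $\lambda=\Lambda-y_0$ satisfies $\int\chi^2\lambda\,d\Phi=0$. Then $\|\lambda\|_{L^2(I')}\le C\theta$, and (4) gives
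$$\int_{I'}\lambda^{*2}\le C\theta^2,\qquad \sup_{I'}\lambda^{*2}\le C\theta^2/\ell.$$

Put $F=\chi\lambda$, $\varpi=\nu v^{1/2}$ and $g=\chi F/\varpi$. Then $\nu(x)\,dx=\varpi\,d\Phi$, and $\chi/\varpi$ is uniformly Lipschitz. By (6), (9), (11) and the Cauchy–Schwarz inequality, for $x\in I'$,
$$\varpi(x)E[g(\xi_i)\mid X_{t_i}=x]=\chi(x)\mathcal KF(x)+O(n^{-\epsilon}\lambda^*(x)).$$
Integrate this identity against $\lambda\,d\Phi$ and against $d\Phi$. Since
$$\int\chi\,\mathcal KF\,d\Phi=\int F(\mathcal K\chi-\chi)\,d\Phi=O(\ell\theta),$$
we get, with $D=\int F\,\mathcal KF\,d\Phi$,
$$E[(1_{I'}\lambda)(X_{t_i})g(\xi_i)]=D+O(\theta^2n^{-\epsilon}),\qquad E[1_{I'}(X_{t_i})g(\xi_i)]=O(\theta n^{-\epsilon}).\tag{12}$$

Apply Lemma 1(b) with $q=p$, using (6) to bound the moments. The empirical averages corresponding to (12) have variances at most
$$C\theta^4\{p/(N\ell)+1/T\}\le C\theta^4/T\qquad\text{and}\qquad C\theta^2/T.$$
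Thus (12) also holds for these averages, with $O_P$ in place of $O$.

*Step 3: Size of $D$.* Plancherel's identity and Jensen's inequality give
$$D\ge c\|F\|_2^2\exp\big(-C\ell^2\|F'\|_2^2/\|F\|_2^2\big).$$
Applying (4) to $F$ at the scale $\|F\|_2^{1/s}$ gives $\|F'\|_2\le C\|F\|_2^{1-1/s}$. Since $\|F\|_2\ge r_I(\Lambda)\ge K\delta_n^s$, the exponential factor is at least $n^{-CK^{-2/s}}$. Hence $D\ge\theta^2n^{-\epsilon/4}$ for large $K$ and $n$.

*Step 4: Conclusion.* Let $B=\{i:\xi_i\in[-1/2,3/2]\}$ and $\mathbf g=(g(\xi_i))_i$. With probability tending to one, $\max_i|\xi_i-X_{t_i}|\le1/2$ and $\#B\ge cN$. On this event $X_{t_i}\in I'$ for every $i\in B$. By (6),
$$E\big[1_{I'}(X_{t_i})(\sigma_i-y_0-\lambda(X_{t_i}))^2\big]\le C(\theta^2h/\ell^2+h^2)\le C\theta^2n^{-2\epsilon}.$$
Both $|\mathbf g|$ and $|(\sigma-y_0)1_B|$ are $O_P(\sqrt N\theta)$. Step 2 and (8) now give
$$\langle\Pi_B\mathbf g,\sigma\rangle=ND+O_P(N\theta^2n^{-\epsilon}).$$
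Dividing by $|\mathbf g|$, we find that $|\Pi\sigma|^2\ge N\theta^2n^{-\epsilon}$ with probability tending to one. The claim follows from (10). ∎

**Proposition 3.** *In (I), if $K$ is large enough and $\Lambda\in\mathcal H$ satisfies $r_I(\Lambda)\ge K\delta_n^s$, then $S/\sqrt J\to\infty$ in probability.*

*Proof.* Here $s<1$, $J=N$, and $\Pi$ subtracts the mean. Write $\bar\sigma$ for the mean of $\sigma$. By (7),
$$S\ge\sum_i(\mu_i-\bar\sigma)(\mu_i'-\bar\sigma).$$

Put $\rho=K\delta_n^s$ and $\theta=L(\sqrt h\log n)^s$, and let $\tau$ be truncation to $[-\theta,\theta]$. If $|x-x'|\le\theta$, then
$$xx'\ge\tau(x)\tau(x')+\tfrac14x^21\{|x|\ge2\theta\}\ge\tau(x)\tau(x')+\tfrac14\big(x^2-4\tau(x)^2\big)_+.$$
Indeed, $x$ and $x'$ have the same sign if either is truncated, and $xx'\ge x^2/2$ if $|x|\ge2\theta$.

For $y\in\mathbb R$ and $l\in\{0,3\}$, define $g_y=\tau(\Lambda-y)$ and
$$G_l(y)=\frac1N\sum_ig_y(X_{t_i})g_y(X_{t_i+lh}).$$
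On $E_n$ we have $|\Lambda(X_{t_i})-\Lambda(X_{t_i+3h})|\le\theta$ and $|e_i|+|e_i'|\le2h\log^2n$. Lemma 2 then shows that, with probability tending to one,
$$S/N\ge G_3(\bar\sigma)+\tfrac14\big(c_1\rho^2-4G_0(\bar\sigma)\big)_+-Ch\log^2n.\tag{13}$$

We next bound $\tilde G_l=G_l-EG_l$ uniformly in $y$. As a function of $y$, each summand of $G_l$ is bounded by $\theta^2$ and equals $\theta^2$ outside an interval of expected length $O(\theta)$. Its derivative is bounded by $2\theta$ and vanishes outside a set of measure $4\theta$. Lemma 1(a) gives
$$E\|\tilde G_l\|_2^2\le C\theta^5/T,\qquad E\|\tilde G_l'\|_2^2\le C\theta^3/T.$$
Since $\sup|\tilde G_l|^2\le2\|\tilde G_l\|_2\|\tilde G_l'\|_2$,
$$\sup_y|\tilde G_l(y)|=O_P(\theta^2T^{-1/2}).\tag{14}$$

It remains to bound the expectations. We have $EG_0(y)=\nu(g_y^2)$ and $EG_3(y)=\nu(g_yP_{3h}g_y)\ge0$. If $\nu(g_y^2)\le c_1\rho^2/8$, then $c_1\rho^2-4EG_0(y)\ge c_1\rho^2/2$.

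Otherwise, take $t=c\rho^{2/s}$ with $c$ small. Then $t\le3h$ for large $n$, and
$$\nu(g_y^2)-\nu(g_yP_tg_y)=\tfrac12E\big(g_y(X_t)-g_y(X_0)\big)^2\le Ct^s\le\tfrac12\nu(g_y^2).$$
The spectral theorem and Jensen's inequality give
$$EG_3(y)\ge\nu(g_y^2)\,2^{-3h/t}\ge c\rho^2n^{-CK^{-2/s}}.$$

In either case, (13) and (14) yield
$$S/N\ge c\rho^2n^{-CK^{-2/s}}-O_P(\theta^2T^{-1/2})-o(n^{-1/2}).$$
Up to logarithms, both $\rho^2$ and $\theta^2$ are of order $n^{-\gamma s}$, and $\gamma s<1/2$. It suffices to choose $K$ with $CK^{-2/s}<\min\{(1-\gamma)/2,\ 1/2-\gamma s\}$. ∎

### 3.3. Entropy of the filter and proof for the main theorems

In Lemma 5 and Proposition 4, let $a=1$ and $b(x)=-x/2$. Let $\varepsilon_i',\varepsilon_i''$ be independent standard normal variables, independent of $X$. Put
$$W_i=X_{ih}+2^{-1/2}\varepsilon_i',\qquad W=(W_0,\dots,W_n).$$

**Lemma 5.** *Given $W$, the process $X$ is a Gaussian Markov diffusion on $[0,T]$ with unit diffusion coefficient. Its drift is affine in the state, with slope in $[-C/h,0]$. Moreover,*
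$$\operatorname{Var}(X_{ih}\mid W)\ge c\sqrt h,\qquad \operatorname{Var}(X_{ih}\mid W,X_0,\dots,X_{(i-1)h})\ge ch.$$

*Proof.* The conditional process is a Doob transform with drift $-x/2+\partial_x\log H_t(x)$. Here $H_t(x)$ is the likelihood of $(W_i)_{ih>t}$ given $X_t=x$. The function $\log H_t$ is quadratic with second derivative $-\mathsf k_t\le0$.

Between sampling times, the backward equation gives $\dot{\mathsf k}=\mathsf k^2+\mathsf k$. Thus $\mathsf k\le1/h$ at the left end of each sampling interval. Going backwards through a sampling time adds $2$ to $\mathsf k$. Hence $\mathsf k\le2+1/h$ throughout.

With $\varphi=e^{-h/2}$, the conditional precision form of $(X_{ih})_{i\le n}$ is
$$\mathsf Q[z]=z_0^2+\sum_{j\ge1}\frac{(z_j-\varphi z_{j-1})^2}{1-\varphi^2}+2\sum_jz_j^2\le C\Big\{\frac1h\sum_j(z_j-z_{j-1})^2+\sum_jz_j^2\Big\}.$$
The first variance is at least $z_i^2/\mathsf Q[z]$ for every $z\ne0$; take $z_j=(1-|j-i|\sqrt h)_+$. The second is at least the reciprocal of the $i$-th diagonal entry of $\mathsf Q$. ∎

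**Lemma 6.** *Let $\pi^0$ be a normal law. Let $\pi=f\pi^0$ be a probability, where $f$ is positive, bounded and smooth, with bounded derivative. Put $\mathcal I=\int(f'^2/f)\,d\pi^0$. For every bounded smooth $G$ with bounded derivative,*
$$|\pi(G')-\pi^0(G')|\le3\|G\|_\infty\sqrt{\mathcal I}.$$

*Proof.* Let $\psi$ be the density of $\pi^0$ and $x_0$ its mean. Put
$$g(x)=\psi(x)^{-1}\int_{-\infty}^x\big(G'-\pi^0(G')\big)\psi.$$
For $x\le x_0$, integration by parts gives $|\int_{-\infty}^xG'\psi|\le2\|G\|_\infty\psi(x)$. We also have $|\pi^0(G')|\le2\|G\|_\infty\psi(x_0)$ and $\int_{-\infty}^x\psi\le\psi(x)/(2\psi(x_0))$. Hence $|g(x)|\le3\|G\|_\infty$. The case $x\ge x_0$ is symmetric.

Finally,
$$\pi(G')-\pi^0(G')=\int f(g\psi)'=-\int gf'\psi,$$
and $\int|f'|\psi\le\sqrt{\mathcal I}$ by the Cauchy–Schwarz inequality. ∎

Write $\psi_v$ for the $N(0,v)$ density. A Gaussian integral shows that, for $|x|,|y|\le1/2$,
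$$\int\frac{\psi_{v(1+x)}\psi_{v(1+y)}}{\psi_v}=(1-xy)^{-1/2}\le1+\frac{xy}2+x^2y^2.\tag{15}$$
Let $\mathbb P_\Lambda$ be the law of the data with variance function $\Lambda$ and standard normal noise.

**Proposition 4.** *Let $\Lambda(x)=1+\rho\cos ux$, where $0<\rho\le1/8$ and $u\ge1$.*

*(a) We have*
$$\mathrm{KL}(\mathbb P_\Lambda\,\|\,\mathbb P_1)\le Cn\rho^2\Big\{\rho^2+\frac{\rho^2}{u^2h}+e^{-cu^2\sqrt h}\Big\}.$$

*(b) Let $\tilde{\mathbb P}$ be the law of the data with constant variance one and noise distributed as $(1+\rho\cos\Theta)^{1/2}\mathsf N$, where $\Theta$ is uniform on $[0,2\pi)$ and independent of $\mathsf N$. This noise satisfies [A2], and*
$$\mathrm{TV}(\mathbb P_\Lambda,\tilde{\mathbb P})\le Cne^{-cu^2h}.$$

*Proof.* Under $\mathbb P_\Lambda$ we may write $Y_i=W_i+V_i$, where
$$V_i=(1/2+\rho\cos uX_{ih})^{1/2}\varepsilon_i''.$$
It suffices to compare the laws of $(W,V)$. The law of $W$ does not depend on $\rho$.

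(a) All expectations are taken under the alternative. Let $\pi_t^0$ be the law of $X_t$ given $W$. Let $\pi_t$ be its law given $W$ and $(V_i)_{ih\le t}$. Write $\pi_{ih-}$ for this filter before $V_i$ is included, and put $A_i=\int\cos(ux)\,\pi_{ih-}(dx)$.

Under $\mathbb P_1$, the $V_i$ are i.i.d. $N(0,1/2)$ and independent of $W$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (15) give
$$\mathrm{KL}(\mathbb P_\Lambda\,\|\,\mathbb P_1)\le\sum_{i=0}^n\big(2\rho^2EA_i^2+16\rho^4\big).\tag{16}$$

Let $f_t=d\pi_t/d\pi_t^0$ and $\mathcal I_t=\int(f_t'^2/f_t)\,d\pi_t^0$. For fixed $W$ and $V$, the function $f_t(x)$ is proportional to an average of the likelihood of the past $V_i$. The average is taken under a Gaussian law with mean affine in $x$. Hence $f_t$ is bounded away from zero and infinity and has bounded derivatives of all orders.

Between sampling times, $\pi_t$ and $\pi_t^0$ solve the same Fokker–Planck equation, with unit diffusion coefficient. Integration by parts gives de Bruijn's identity
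$$\frac d{dt}\mathrm{KL}(\pi_t\,\|\,\pi_t^0)=-\frac12\mathcal I_t.$$
At time $ih$, the quantity $E\,\mathrm{KL}(\pi_t\,\|\,\pi_t^0)$ increases by the mutual information of $X_{ih}$ and $V_i$ given $W,V_0,\dots,V_{i-1}$. This is at most
$$\sup_x\mathrm{KL}\big(N(0,1/2+\rho\cos ux)\,\|\,N(0,1/2)\big)\le C\rho^2.$$
The relative entropy starts at zero and is nonnegative. Its total decrease therefore cannot exceed the sum of these increases:
$$\int_0^TE\mathcal I_t\,dt\le Cn\rho^2.\tag{17}$$

Let $(i-1)h<t<ih$. By Lemma 5, given $W$ and $X_t=x$, the variable $X_{ih}$ is normal, and its mean is affine in $x$ with slope in $[c,1]$. Therefore
$$x\mapsto E[\cos uX_{ih}\mid W,X_t=x]$$
is a sinusoid of amplitude at most one and frequency at least $cu$. It equals $G'$ for some $G$ with $\|G\|_\infty\le C/u$.

By the Markov property, $A_i=\pi_t(G')$. Lemma 5 also gives
$$|\pi_t^0(G')|=|E[\cos uX_{ih}\mid W]|\le e^{-cu^2\sqrt h},$$
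and the same bound holds for $|A_0|$. By Lemma 6,
$$A_i^2\le Cu^{-2}\mathcal I_t+2e^{-2cu^2\sqrt h}.$$
Average over $t\in((i-1)h,ih)$, sum over $i$, and use (17). This gives
$$\sum_{i=0}^nEA_i^2\le Cn\Big\{\frac{\rho^2}{u^2h}+e^{-cu^2\sqrt h}\Big\}.$$
Inserting this into (16) proves (a).

(b) The stated noise is symmetric, has variance one, and is bounded in absolute value by $2|\mathsf N|$. Under $\tilde{\mathbb P}$ the same representation of $Y_i$ holds, with the phases $uX_{ih}\bmod2\pi$ replaced by i.i.d. uniform variables independent of $W$.

Given $W,X_0,\dots,X_{(i-1)h}$, the $i$-th phase is a wrapped normal variable with variance parameter at least $cu^2h$, by Lemma 5. Its Fourier series shows that it is within $Ce^{-cu^2h}$ of the uniform law in total variation. Coupling the phases one at a time proves (b). ∎

*Proof of Theorem 1.* We first prove part 1. Choose $K_0$ so that the two terms $C/K_0$ in Lemma 4 add up to at most $\eta/2$. It remains to show that, for large $K$,
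$$P(S<2K_0\sqrt J)\le\eta/2+o(1)$$
under the alternative. In (I) this follows from Proposition 3.

In the other regimes, the correction $\sum_i\Pi_{ii}d_i^2$ in (7) is $O_P(\sqrt J)$:

- In (II) we have $\Pi_{ii}\le1/m$ and $Ed_i^2\le Ch^{s\wedge1}$. The expected correction is at most $CJh^{s\wedge1}\le C\sqrt J$, because $\sqrt n\,h^{s\wedge1}=O(1)$.
- In (III) and (IV), the correction is at most $J\max_id_i^2\le CJh\log^2n=o(\sqrt J)$ on $E_n$.

Proposition 2 now settles (III). In (II) and (IV), Proposition 1 with $\delta=\delta_n$, together with (3), gives $|\Pi\sigma|^2\ge cK^2\sqrt J$ with probability at least $1-CK^{-c}-o(1)$. Taking $K$ large proves part 1.

For part 2, recall that the sum of the two error probabilities is at least $1-\mathrm{TV}$, and that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

In (I)–(III), take $\Lambda(x)=1+\rho\cos ux$ with $\rho=2\kappa\delta_n^s$ and $u=A/\delta_n$. We first choose the constant $A\ge1$ large and then choose $\kappa$ small. For large $n$, we have $\Lambda\in\mathcal H$ and $r_I(\Lambda)\ge\rho/2$.

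In (I), $u^2h=A^2\log n$, so the total variation in Proposition 4(b) tends to zero. In (II) and (III), for large $n$,
$$u^2\sqrt h\ge A^2\log n,\qquad \delta_n\le C\delta_{1,n},\qquad \delta_{1,n}^2\ge ch.$$
Since $n\delta_{1,n}^{4s+2}=h$, Proposition 4(a) gives $\mathrm{KL}(\mathbb P_\Lambda\,\|\,\mathbb P_1)\le C\kappa^4+o(1)$.

In (IV) we use Ingster's mixture argument and reveal $X$. Fix a smooth $\chi$ supported in $(0,1)$ with $\int\chi=0$ and $\int\chi^2=1$. Put $J_0=\lceil1/\delta_n\rceil$, $\rho=\kappa\delta_n^s$ and
$$\Lambda_\omega(x)=1+\rho\sum_{j=0}^{J_0-1}\omega_j\chi(J_0x-j),\qquad\omega\in\{-1,1\}^{J_0}.$$
For small $\kappa$, these functions lie in $\mathcal H$ and satisfy $r_I(\Lambda_\omega)=\rho$.

Let $N_j$ count the indices $i\le n$ with $X_{ih}\in[j/J_0,(j+1)/J_0)$. Given $X$, compare the uniform mixture over $\omega$ with the null $\Lambda=1$, both with standard normal noise. By (15) and the inequality $\cosh x\le e^{x^2/2}$, their $\chi^2$-divergence is at most $\exp(C\rho^4\sum_jN_j^2)-1$. Their conditional Kullback–Leibler divergence is therefore at most $C\rho^4\sum_jN_j^2$.

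The proof of Lemma 1(b) applies equally to the full sampling grid and gives $EN_j^2\le C(n^2/J_0^2+n/J_0)$. Since $J_0\le n$, the unconditional divergence is at most $C\rho^4n^2/J_0\le C\kappa^4$. Taking $\kappa$ small completes the proof. ∎

*Proof of Theorem 2.* In (II)–(IV) we have $\delta_n^s=O(n^{-1/4})$, and the lower bounds above used only standard normal noise. Only (I) remains, and there $n^{-1/4}=o(\delta_n^s)$.

Put $U_i=\prod_{l=1}^4(Y_{7i}-Y_{7i+l})$. Given $X$, these variables are independent. On $E_n$ their conditional variances are bounded. Since $E\varepsilon_0^3=0$,
$$E[U_i\mid X]=E\varepsilon_0^4\;\Lambda(X_{t_i})^2+O(h\log^2n)\quad\text{on }E_n.$$
As $h\log^2n=o(n^{-1/2})$, it follows that
$$\frac{\sum_iU_i}{N\,E\varepsilon_0^4}-\Big(\frac1N\sum_iZ_i\Big)^2=\min_y\frac1N\sum_i(\Lambda(X_{t_i})-y)^2+O_P(n^{-1/2}).$$
The minimum vanishes under the null. If $r_I(\Lambda)\ge Kn^{-1/4}$, Lemma 2 shows that it is at least $c_1K^2n^{-1/2}$ with probability tending to one. Rejecting when the left-hand side exceeds a large multiple of $n^{-1/2}$ gives the upper bound. This test uses no smoothness of $\Lambda$.

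For the lower bound, take $\Lambda(x)=1+\rho\cos ux$ with $\rho=2\kappa n^{-1/4}$ and $u=h^{-1/2}$. Since $\gamma s<1/2$, we have $\rho u^s\to0$, so $\Lambda\in\mathcal H$ for large $n$. Also $r_I(\Lambda)\ge\kappa n^{-1/4}$. Proposition 4(a) gives $\mathrm{KL}(\mathbb P_\Lambda\,\|\,\mathbb P_1)\le C\kappa^4+o(1)$, and we take $\kappa$ small. ∎
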